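\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ranking}{ranking}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\ov}{ov}
\newcommand{\sranking}{\ranking^{(\eps)}}
\newcommand{\sargmax}{\argmax^{(\eps)}}

\title{Stable ranking at the optimal margin\\ with polynomially many rankings}
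\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inflated full ranking of Liang, Soloff, Barber and Willett converts scores that are stable to within Euclidean distance $\eps$ into a stable list of rankings. Every listed ranking correctly orders all pairs of items whose scores differ by at least $\eps/\sqrt2$, and no smaller margin is possible. For $L$ items, however, the list can contain all $L!$ rankings. We prove that a deterministic operator returning $O(L^3\log L)$ rankings has the same stability guarantee, under the same hypothesis and at exactly the same margin. Such an operator cannot be obtained by pruning the inflated full ranking, since every stable pruning has exponential size on some input. For randomized operators with a fixed failure probability, we determine the optimal list size up to constant factors, uniformly over $L$ and all margins $\alpha\ge\eps/\sqrt2$. With $\theta=\eps^2/\alpha^2$, it is
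\[
\min\Big\{\frac1{(1-\theta)_+},\ \frac{L}{(1-\theta/2)^{3/2}},\ L^2\Big\}.
\]
In particular, it is of order $L^2$ at the optimal margin.
\end{abstract}

\section{Introduction}

Rankings computed from data are fragile when some items have nearly equal scores: deleting one observation may barely move the scores and still change their order. \citet{liang2025} address this by reporting a list of rankings. Their inflated full ranking guarantees that the lists computed before and after a deletion usually have a ranking in common, with no separation condition on the scores.

Such a list is useful to the extent that its members are accurate and few. The inflated full ranking is optimal in the first respect, but the size of its output can be factorial in the number of near-ties. In this paper we show that the size can be made polynomial while keeping both the stability guarantee and the optimal accuracy.

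\subsection{Problem setting}

Fix $L\ge2$. A ranking $\pi\in\cS_L$ lists the items of $[L]$ from first to last, and $\ranking(w)$ sorts them by decreasing score $w_j$, with ties broken by index. A learning algorithm $\ca$ maps a dataset $\cd$ of size $n\ge2$ to scores $\hat w=\ca(\cd)\in\R^L$. Let $\hat w^{\setminus i}$ be its output after the $i$th observation is deleted. The algorithm has \emph{$(\eps,\delta)$-stability} at sample size $n$ if, for every $\cd$,
\begin{equation}\label{eq:score}
\frac1n\sum_{i=1}^n\one\{\|\hat w-\hat w^{\setminus i}\|\ge\eps\}\le\delta,
\end{equation}
where the norm is Euclidean. A \emph{ranking operator} $\cR$ maps each $w\in\R^L$ to a nonempty list $\cR(w)\subseteq\cS_L$. The procedure $\cR\circ\ca$ has \emph{full ranking stability $\delta$} at sample size $n$ if, for every $\cd$,
\begin{equation}\label{eq:rank}
\frac1n\sum_{i=1}^n\one\{\cR(\hat w)\cap\cR(\hat w^{\setminus i})=\varnothing\}\le\delta.
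\end{equation}

The inflated argmax $\sargmax(w)$ of \citet{soloff2024} consists of those $j$ for which $w$ has distance less than $\eps$ from the set $\{y:y_j\ge y_\ell+\eps/\sqrt2\text{ for all }\ell\ne j\}$. The inflated full ranking applies this test at each position:
\[
\sranking(w)=\big\{\pi:1\in\sargmax\big((w_{\pi(k)},\dots,w_{\pi(L)})\big)\text{ for all }k\in[L]\big\}.
\]
The main theorem of \citet{liang2025} for full rankings, their Theorem~8, says that \eqref{eq:score} implies \eqref{eq:rank} when $\cR=\sranking$. Their Proposition~9 says that this operator settles every pairwise comparison that any stable, permutation-invariant operator containing $\ranking(w)$ can settle. Neither result limits the size of the list. Indeed, if the scores lie in an interval of length less than $(1-1/\sqrt2)\eps$, then raising any one score by less than $\eps$ gives it a lead of $\eps/\sqrt2$, so $\sranking(w)=\cS_L$.

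\subsection{Our contributions}

We show that both of these results hold for a deterministic operator that never returns more than $O(L^3\log L)$ rankings (Theorem~\ref{thm:det} and Proposition~\ref{prop:margin}). Its output must sometimes leave the inflated full ranking (Proposition~\ref{prop:prune}).

We obtain this operator from a randomized one, the \emph{sampled ranking}, whose list size is optimal up to constants at every margin (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here the margin $\alpha$ is the score gap at which a pair must be ordered correctly. For a fixed ratio $\alpha/\eps$ and a fixed failure probability, the list sizes are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Margin & Randomized & Deterministic\\
\midrule
$\alpha<\eps/\sqrt2$ & impossible & impossible\\
$\alpha=\eps/\sqrt2$ & $\Theta(L^2)$ & $O(L^3\log L)$\\
$\eps/\sqrt2<\alpha\le\eps$ & $\Theta(L)$ & $O(L^2\log L)$\\
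$\alpha>\eps$ & $\Theta(1)$ & $O(L\log L)$\\
\bottomrule
\end{tabular}
\end{center}

The randomized bounds also match throughout the transitions between these regimes. Below, $c$ and $C$ denote positive universal constants that may change from line to line.

\section{A framework for short stable lists}

We measure the accuracy of a list by the comparisons that all its members get right.

\begin{definition}[Margin and compatibility]
Let $F_\alpha(w)$ be the set of rankings in which $i$ precedes $j$ whenever $w_i\ge w_j+\alpha$. An operator $\cR$, possibly depending on a random seed, has \emph{margin $\alpha$} if $\cR(w)\subseteq F_\alpha(w)$ for every $w$ and every seed. It is \emph{$(\eps,\eta)$-compatible} if
\[
\PP\{\cR(w)\cap\cR(v)=\varnothing\}\le\eta\qquad\text{whenever }\|w-v\|<\eps,
\]
where both lists use the same seed. A deterministic $(\eps,0)$-compatible operator is called \emph{$\eps$-compatible}.
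\end{definition}

The notion of $\eps$-compatibility is due to \citet{soloff2024}. For an $\eps$-compatible operator, each term of \eqref{eq:rank} is at most the corresponding term of \eqref{eq:score}, so stability passes from the scores to the lists.

\subsection{What must a shorter list preserve?}

\citet{liang2025} prove that $\sranking$ is $\eps$-compatible, and the proof of their Proposition~9 shows that it has margin $\eps/\sqrt2$. Their argument shows more generally that this margin alone implies their optimality property.

\begin{prop}\label{prop:margin}
Let $\cR$ have margin $\eps/\sqrt2$. Let $\cR'$ be permutation invariant and $\eps$-compatible, with $\ranking(w)\in\cR'(w)$ for all $w$. If $i$ precedes $j$ in every member of $\cR'(w)$, then $i$ precedes $j$ in every member of $\cR(w)$.

Moreover, if $0<\alpha<\eps/\sqrt2$ and $\eta<1$, no operator with margin $\alpha$ is $(\eps,\eta)$-compatible.
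\end{prop}

Thus an operator with margin $\eps/\sqrt2$ settles every comparison that $\sranking$ settles, and it returns a single ranking whenever $\sranking$ does. The obvious way to seek a shorter list with this margin is to discard members of $\sranking(w)$. That approach fails, even with randomization.

\begin{prop}\label{prop:prune}
Let $L\ge3$. If $\cR$ is $(\eps,\eta)$-compatible and $\cR(w)\subseteq\sranking(w)$ for every $w$ and every seed, then
\[
\sup_w\E|\cR(w)|\ge(1-\eta)\binom{L-1}{\lfloor(L-1)/2\rfloor}.
\]
\end{prop}

A deterministic operator with short lists must also give up permutation invariance, which forces $\cR(0)=\cS_L$.

\subsection{The sampled ranking method}\label{sec:method}

Fix $\alpha\ge\eps/\sqrt2$, and set
\begin{equation}\label{eq:N}
\theta=\frac{\eps^2}{\alpha^2}\in(0,2],\qquad
N(L,\theta)=\min\Big\{\frac1{(1-\theta)_+},\ \frac{L}{(1-\theta/2)^{3/2}},\ L^2\Big\},
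\end{equation}
with the convention $1/0=\infty$. We describe the method for $\alpha=1$ and write $F=F_1$. For other margins, it is applied to $w/\alpha$.

The method adds noise to the scores and weights each ranking by the mass of the noise vectors that produce it. Independent noise in $(-1/2,1/2)$ never violates the margin, but it cannot absorb a change of size $1$ in one score. When $\|w-v\|^2<2$, at most two scores can change by nearly $1$ or more. We therefore use noise with zero, one or two exceptional coordinates, summing over their possible locations.

For $1/4\le b\le1$ and $0<s\le b$, let $f_{b,s}$ be the probability density on $\R$ proportional to
\[
\min\{1,\ 4(b/2-|x|)_+/s\}^2.
\]
This is a uniform density on $(-b/2,b/2)$ with softened edges. Also let
\[
h_{b,s}(x)=s^{-1}\one\{1-b/2-8s\le|x|\le1-b/2\}.
\]
With $s$ always ranging over $\{1,\frac12,\frac14,\dots\}$, define the following functions on $\R^L$:
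\begin{align*}
\Phi_0(x)&=\sum_{s>(1-\theta)/4}\frac1s\prod_{j}f_{1,s}(x_j)&&(\theta<1),\\
\Phi_1^\tau(x)&=\sum_{i}\ \sum_{\tau/6<s\le1/4}\ \sum_{\substack{b\in s\mathbb Z\cap[1/4,1)\\ 1-b\le6\sqrt s}}\frac1s\,h_{b,s}(x_i)\prod_{j\ne i}f_{b,s}(x_j)&&(\tau>0),\\
\Phi_2(x)&=\sum_{i<j}\one\{|x_i|\le1,\ |x_j|\le1\}\prod_{k\ne i,j}f_{1/4,1/8}(x_k).
\end{align*}
Among the candidates
\begin{equation}\label{eq:candidates}
\Phi_0\ \ (\text{if }\theta<1),\qquad
\Phi_1^{(2-\theta)/4}\ \ (\text{if }\theta<2),\qquad
\Phi_1^{1/256}+\Phi_2,
\end{equation}
choose one with the smallest integral. Let $\Phi$ be this candidate multiplied by a universal constant $C_0$, specified in Appendix~\ref{app:weights}, and let $K=\int\Phi$.

\begin{definition}[Sampled ranking]
For $w\in\R^L$ and $\pi\in\cS_L$, let
\[
M_w(\pi)=\int\one\{\ranking(w+x)=\pi\}\,\Phi(x)\,dx,\qquad
W_w(\pi)=\one\{\pi\in F(w)\}\,M_w(\pi).
\]
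The seed consists of independent standard exponential variables $(E_\pi)_{\pi\in\cS_L}$. Given $\eta\in(0,1)$, put $\lambda=\log(3/\eta)$ and $S=\{\pi:E_\pi<\lambda W_w(\pi)\}$. The \emph{sampled ranking} returns $S\cup\{\ranking(w)\}$ if $|S|\le3\lambda K$, and $\{\ranking(w)\}$ otherwise.
\end{definition}

Apart from the tie-breaking in $\ranking(w)$, this operator is permutation invariant in distribution.

\paragraph{Stability guarantee:}
The following theorem bounds the list size for every input and every seed.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge\eps/\sqrt2$ and $\eta\in(0,1)$. The sampled ranking $\cR$ has margin $\alpha$, is $(\eps,\eta)$-compatible, and always satisfies
\[
|\cR(w)|\le C\,N(L,\theta)\log(3/\eta).
\]
Consequently, if $\ca$ has $(\eps,\delta)$-stability at sample size $n$, then every dataset of size $n$ satisfies
\[
\frac1n\sum_{i=1}^n\PP\{\cR(\hat w)\cap\cR(\hat w^{\setminus i})=\varnothing\}\le\delta+\eta.
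\]
\end{theorem}

The main work is to show that $K\le CN(L,\theta)$ and that nearby score vectors share at least one unit of weight:
\begin{equation}\label{eq:share}
\|w-v\|^2<\theta\quad\Longrightarrow\quad\sum_{\pi}\min\{W_w(\pi),W_v(\pi)\}\ge1.
\end{equation}
The common seed then selects a ranking from the shared part with high probability.

\paragraph{Optimality of the method:}
No operator has a better dependence on $L$ and $\theta$, even if its size is measured only in expectation. The lower bound assumes no symmetry.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge\eps/\sqrt2$ and $\eta\in[0,1)$. Every $(\eps,\eta)$-compatible operator with margin $\alpha$ satisfies
\[
\sup_w\E|\cR(w)|\ge c\,(1-\eta)\,N(L,\theta).
\]
When $\alpha=\eps/\sqrt2$, it also satisfies $\E|\cR(0)|\ge(1-\eta)\binom L2$.
\end{theorem}

The exponent $3/2$ in \eqref{eq:N} comes from the following situation. One score moves by slightly more than the margin, and a second moves by slightly less, leaving a slack $s$ of order $2-\theta$. Guessing the first item costs a factor $L$. The second item must receive noise near the edge of its range, which costs $s^{-1}$. Finally, the width of that range must be chosen to precision $s$ from an interval of length about $\sqrt s$, which costs $s^{-1/2}$. Theorem~\ref{thm:lower} shows that the product of these costs is unavoidable. In particular, the optimal size remains of order $L^2$ when the optimal margin is enlarged by a factor $1+O(L^{-2/3})$.

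\subsection{The deterministic method}

After a discretization, there are only $\exp(O(L\log L))$ different weight functions. Taking $\eta$ small enough therefore gives one seed that works for all nearby pairs.

\begin{theorem}\label{thm:det}
For every $L\ge2$, $\eps>0$ and $\alpha\ge\eps/\sqrt2$, there is a deterministic $\eps$-compatible operator $\cR$ with margin $\alpha$ such that, for all $w\in\R^L$,
\[
\ranking(w)\in\cR(w)\qquad\text{and}\qquad|\cR(w)|\le C\,N(L,\theta)\,L\log L\le CL^3\log L.
\]
For every $n\ge2$ and every $\ca$ with $(\eps,\delta)$-stability at sample size $n$, the procedure $\cR\circ\ca$ has full ranking stability $\delta$ at sample size $n$.
\end{theorem}

At $\alpha=\eps/\sqrt2$, this gives the conclusion of \citet[Theorem~8]{liang2025} with no change in $\eps$ or $\delta$. By Proposition~\ref{prop:margin}, their optimality property holds as well. The largest output falls from $L!$ to $O(L^3\log L)$.

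\subsection{Connecting full ranking and top-\texorpdfstring{$k$}{k} selection}

A list of rankings gives, for each $k$, a list of sets $\{\pi(1),\dots,\pi(k)\}$ of size exactly $k$. Two lists that share a ranking share such a set for all $k$ at once. Theorems~\ref{thm:upper} and~\ref{thm:det} therefore also give short stable lists of top-$k$ sets. At the optimal margin, quadratically many sets are needed already for $k=2$, because the proof of the bound $(1-\eta)\binom L2$ uses only the set of the first two items.

For the operator of Theorem~\ref{thm:det}, the unions of the listed top-$k$ sets at $w$ and at $v$ have at least $k$ common items whenever $\|w-v\|<\eps$. This yields top-$k$ stability $\delta$ in the sense of \citet[Theorem~4]{liang2025}. We do not claim that the union is smaller than their inflated top-$k$ set.

\section{Discussion}

\subsection{Related work}

The closest work is that of \citet{liang2025} and \citet{soloff2024}, whose stability framework we use. \citet{edelhertz2026} evaluate the inflated argmax empirically. \citet{campbell2026} and \citet{chen2026} study how to measure the stability of a given ranking, and \citet{devic2024} study stable distributions over rankings.

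Known rounding schemes give short lists at larger margins. The secluded partitions of \citet{woude2022} yield $L+1$ rankings at margin $O(L\eps)$, by sorting the centers of the cells near $w$. \citet{dunkelman2020} study a related form of deterministic rounding with side information. The randomized rounding of \citet{kindler2008}, used for replicable learning by \citet{impagliazzo2022}, yields a single ranking with failure probability $\eta$ at margin $O(\eps/\eta)$. Thus the case of sufficiently large $\alpha/\eps$ in Theorem~\ref{thm:upper} follows from earlier work. These results do not reach the margin $\eps/\sqrt2$. To our knowledge, the polynomial bounds at that margin and the rate \eqref{eq:N} are new.

Several of our tools are borrowed. Combining a smooth product density with correlated sampling comes from \citet{raz2008} and \citet{kindler2008}, and the analysis through Hellinger affinity follows \citet{barak2008}. Our sampling step is a simple list form of correlated sampling \citep{broder1997,kleinberg2002,holenstein2007}, close in spirit to the Poisson matching lemma \citep{li2021}. Fixing a seed by a union bound is a standard device, as in \citet{newman1991}.

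\subsection{Summary and future directions}

Polynomially many rankings suffice for stability at the smallest possible margin, and \eqref{eq:N} gives the optimal tradeoff between margin and list size for randomized operators with a fixed failure probability.

The results have three limitations. First, our deterministic upper and lower bounds differ by a factor $L\log L$. At the optimal margin, the answer lies between $\binom L2$ and $O(L^3\log L)$. Second, the bounds concern the worst input, and on particular inputs the inflated full ranking may be shorter. Third, we bound output size and make no claim about running time. As written, the sampled ranking examines every permutation, our constants are very large, and the seed in Theorem~\ref{thm:det} is obtained by an existence argument.

\appendix

\section{Proofs of theoretical results}

We write $e_i$ for the $i$th standard basis vector and $\one_A$ for the indicator vector of $A\subseteq[L]$. From Appendix~\ref{app:upper} onward, the scores are scaled so that $\alpha=1$ and $\eps^2=\theta$.

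\subsection{Proof of Proposition~\ref{prop:margin}}

The first claim uses the swapping argument of \citet{liang2025}. Exchange coordinates $i$ and $j$ of $w$ to obtain $v$. By invariance, $j$ precedes $i$ throughout $\cR'(v)$, so $\cR'(w)$ and $\cR'(v)$ are disjoint. Hence $\sqrt2\,|w_i-w_j|=\|w-v\|\ge\eps$. Since $\ranking(w)\in\cR'(w)$, we also have $w_i\ge w_j$. Therefore $w_i\ge w_j+\eps/\sqrt2$, and the margin condition on $\cR$ gives the claim.

For the second claim, $\|\alpha e_1-\alpha e_2\|<\eps$, while $F_\alpha(\alpha e_1)$ and $F_\alpha(\alpha e_2)$ are disjoint. \qed

\subsection{Proof of Proposition~\ref{prop:prune}}

Scale so that $\eps=\sqrt2$. Let
\[
k=\lfloor(L-1)/2\rfloor,\qquad g=\sqrt{2(k+2)/(k+1)},\qquad w=(1-g,0,\dots,0).
\]
We first show that at most $k$ items follow item $1$ in any $\pi\in\sranking(w)$. Suppose that $\ell\ge k+1$ items do. Then $(1-g,0,\dots,0)\in\R^{\ell+1}$ is at distance less than $\sqrt2$ from some $y$ with $y_1\ge y_j+1$ for all $j>1$. The linear functional $y\mapsto y_1-\ell^{-1}\sum_{j>1}y_j$ has norm $\sqrt{1+1/\ell}$, and its values at these two points differ by at least $g$. Their squared distance is thus at least $g^2\ell/(\ell+1)\ge2$, a contradiction.

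Now, for each $A\subseteq\{2,\dots,L\}$ of size $k$, put
\[
v^A=w+\frac g{k+1}(ke_1-\one_A).
\]
Then $\|v^A-w\|^2=2k(k+2)/(k+1)^2<2$, and $v^A_1-v^A_j=1$ for $j\in A$. Since $\sranking$ has margin $1$, all of $A$ follows item $1$ in every member of $\cR(v^A)$. In a member of $\cR(w)\cap\cR(v^A)$, the set of items following item $1$ is therefore exactly $A$. These intersections are disjoint for different $A$, and each is nonempty with probability at least $1-\eta$. Summing over $A$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two lemmas, proved in Appendices~\ref{app:weights} and~\ref{app:sample}.

\begin{lemma}\label{lem:weights}
The weights of Section~\ref{sec:method} satisfy \eqref{eq:share}, and $1\le K\le CN(L,\theta)$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $B\ge1$, $\eta\in(0,1)$ and $\lambda=\log(3/\eta)$. For $W:\cS_L\to[0,\infty)$, let $S(W)=\{\pi:E_\pi<\lambda W(\pi)\}$. Let $T(W)=S(W)$ if $|S(W)|\le3\lambda B$, and $T(W)=\varnothing$ otherwise. If $W$ and $W'$ each have total weight at most $B$ and $\sum_\pi\min\{W(\pi),W'(\pi)\}\ge1$, then
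\[
\PP\{T(W)\cap T(W')=\varnothing\}\le\eta.
\]
\end{lemma}

Each $W_w$ has total weight at most $K$. With $B=K$, the sampled ranking equals $T(W_w)\cup\{\ranking(w)\}$. This set lies in $F(w)$, because $W_w$ vanishes outside $F(w)$, and it has at most $3\lambda K+1$ members. The two lemmas give the size bound and $(\eps,\eta)$-compatibility.

Finally, at most $\delta n$ indices $i$ have $\|\hat w-\hat w^{\setminus i}\|\ge\eps$. For each other index, the two lists are disjoint with probability at most $\eta$. Averaging gives the bound $\delta+\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $m=\sup_w\E|\cR(w)|$. If $v^1,\dots,v^k$ have squared norm less than $\theta$ and the sets $F(v^1),\dots,F(v^k)$ are pairwise disjoint, then $\cR(0)$ meets each of these sets with probability at least $1-\eta$. Hence
\begin{equation}\label{eq:disjoint}
\E|\cR(0)|\ge(1-\eta)k.
\end{equation}

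When $\theta=2$, apply this to the vectors $e_i+e_j-\frac2L\one_{[L]}$ for $i<j$. Each has squared norm $2-4/L$ and forces the set of the first two items to be $\{i,j\}$. This proves the last claim of the theorem. For the general bound we consider two cases.

\paragraph{The case $2-\theta>1/14$.}
Let $k\ge1$ be the largest integer with $k\le L$ and $k(1-\theta)<1$. For $i\in[k]$, the vector $e_i-\frac1k\one_{[k]}$ has squared norm $1-1/k<\theta$ and forces $i$ to be first among the items of $[k]$. By \eqref{eq:disjoint}, $m\ge(1-\eta)k$. The maximality of $k$ gives
\[
2k\ge k+1\ge\min\{L,1/(1-\theta)_+\}\ge28^{-3/2}N(L,\theta),
\]
as required.

\paragraph{The case $2-\theta\le1/14$.}
Let $r\ge1$ be the largest integer with $r^3\le L/2$ and $14r^2(2-\theta)\le1$. By maximality,
\[
8r^3\ge(r+1)^3\ge\min\{L/2,\ (14(2-\theta))^{-3/2}\},
\]
so $Lr^3\ge cN(L,\theta)$. It suffices to prove
\begin{equation}\label{eq:goal}
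m\ge(1-\eta)Lr^3/128.
\end{equation}
We construct many pairs of nearby score vectors such that each pair can be recovered from any common ranking together with one of its two members.

\emph{Configurations.} Split $[L]$ into sets $X$ and $Y$ with $|Y|=r^3$, so that $|X|\ge L/2$. Put $\gamma=1/(27r^2)$. A configuration assigns each item a side, low or high, and a level in $[r]$. It also specifies bits $\beta^-_\ell,\beta^+_\ell\in\{0,1\}$ for each $\ell\in[r]$. Let $\Omega$ be the set of configurations. The score vector $w(\omega)$ of $\omega\in\Omega$ gives an item of level $\ell$ the following score:
\[
\begin{array}{c|cc}
&\text{low}&\text{high}\\\hline
X&-2\ell\gamma&1+2\ell\gamma\\
Y&(2\ell+\beta^-_\ell)\gamma&1-(2\ell+1-\beta^+_\ell)\gamma
\end{array}
\]

\emph{Moves.} Take $\omega\in\Omega$, $i\in X$ and $j\in Y$. Let $q$ be the level of $i$ and $p$ the level of $j$. Let $H$ be the set of items in $Y\setminus\{j\}$ that are low with level $p$ or high with level $q$. We call $(\omega,i,j)$ a \emph{move} if
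\[
i\text{ and }j\text{ are low},\qquad\beta^-_p=\beta^+_q=1,\qquad|H|\le2r^2.
\]
The move produces a configuration $\omega'$ by making $i$ high with level $p$, making $j$ high with level $q$, and setting $\beta^-_p=\beta^+_q=0$.

Fix $i,j$ and draw $\omega$ uniformly. The conditions on the sides and the bits hold with probability $1/16$. Given these conditions and the levels $p,q$, the mean of $|H|$ is $(r^3-1)/r<r^2$. By Markov's inequality, the last condition then holds with probability at least $1/2$. The number of moves is therefore at least
\begin{equation}\label{eq:moves}
|\Omega|\,|X|\,|Y|/32\ge|\Omega|\,Lr^3/64.
\end{equation}

\emph{Each move is short.} Let $w=w(\omega)$, $v=w(\omega')$ and $t=2(p+q)\gamma$. The score of $i$ rises by $1+t$, the score of $j$ rises by $1-t-2\gamma$, and each score in $H$ falls by $\gamma$. No other score changes. Using $t\le4r\gamma$ and $t+2\gamma\le6r\gamma$, we get
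\[
\|v-w\|^2=2-4\gamma+t^2+(t+2\gamma)^2+|H|\gamma^2\le2-4\gamma+54r^2\gamma^2=2-\frac2{27r^2}<\theta.
\]
Hence $\cR(w)\cap\cR(v)$ is nonempty with probability at least $1-\eta$.

\emph{Recovering a move.} Let $\pi\in F(w)\cap F(v)$. Since $v_i-1=2p\gamma$ and $w_i+1=1-2q\gamma$, the table of scores gives two facts.
\begin{enumerate}
\item[(i)] Every item of $X$ that is low in $\omega'$ follows $i$ in $\pi$. So does every item of $Y$ that is low in $\omega'$ with level at most $p$.
\item[(ii)] Every item of $X$ that is high in $\omega$ precedes $i$ in $\pi$. So does every item of $Y$ that is high in $\omega$ with level at most $q$.
\end{enumerate}

Suppose that $j$ precedes $i$ in $\pi$, and read sides and levels from $\omega$. By (i), $i$ is the first low item of $X$ in $\pi$. Also by (i), among the low items of $Y$ preceding $i$, the item $j$ is the unique one of smallest level. Thus $(\omega,\pi)$ determines the move.

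Suppose instead that $j$ follows $i$, and read sides and levels from $\omega'$. By (ii), $i$ is the last high item of $X$ in $\pi$. Among the high items of $Y$ following $i$, the item $j$ is the unique one of smallest level. Thus $(\omega',\pi)$ determines $i$ and $j$. Their levels give $p$ and $q$, so it also determines $\omega$ and hence the move.

\emph{Counting.} Fix the seed. For each move whose two lists intersect, choose a common ranking $\pi$. Assign the move to $(\omega,\pi)$ if $j$ precedes $i$, and to $(\omega',\pi)$ otherwise. We have shown that each of these two assignments is injective. The number of moves whose lists intersect is therefore at most $2\sum_{\omega\in\Omega}|\cR(w(\omega))|$. Taking expectations and using \eqref{eq:moves},
\[
(1-\eta)|\Omega|Lr^3/64\le2|\Omega|m.
\]
This is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

We first replace the weights by a finite family. Given $w$, shorten to $2$ every gap larger than $2$ between consecutive sorted scores, and translate so that the smallest score is $0$. Call the result $w'\in[0,2L]^L$. For each pair $j,k$, the differences $w_j-w_k$ and $w'_j-w'_k$ are either equal, or have the same sign and absolute values at least $2$. Thus $\ranking(w+x)=\ranking(w'+x)$ for $x\in(-1,1)^L$. Since $\Phi$ is supported in $[-1,1]^L$, we have $M_w=M_{w'}$.

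Let $\kappa=1/(64KL^2)$, and round each coordinate of $w'$ down to a multiple of $\kappa$ to obtain $\bar w$. The rankings of $w'+x$ and $\bar w+x$ can differ only if
\begin{equation}\label{eq:neartie}
|w'_j+x_j-w'_k-x_k|\le\kappa\quad\text{for some }j<k.
\end{equation}
We have $f_{b,s}\le8$, as checked in Appendix~\ref{app:overlap}. So $\Phi/K$ is a mixture of product densities, in each of which all factors except possibly one are bounded by $8$. Every pair $j,k$ includes a coordinate with such a factor. Conditioning on the other coordinate shows that \eqref{eq:neartie} has probability at most $\binom L2\cdot16\kappa\le8L^2\kappa$ under $\Phi/K$. Consequently,
\[
\sum_\pi|M_w(\pi)-M_{\bar w}(\pi)|\le16KL^2\kappa=\tfrac14.
\]

Define $\overline W_w(\pi)=2\cdot\one\{\pi\in F(w)\}M_{\bar w}(\pi)$. Its total weight is at most $2K$. If $\|w-v\|^2<\theta$, then \eqref{eq:share} gives
\[
\sum_\pi\min\{\overline W_w(\pi),\overline W_v(\pi)\}\ge2\big(1-\tfrac14-\tfrac14\big)=1.
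\]
The set $F(w)$ is determined by $\ranking(w)$ and the $L$ numbers $|\{i:w_i\ge w_j+1\}|$, $j\in[L]$. Hence the number $Q$ of distinct functions $\overline W_w$ satisfies
\[
Q\le L!\,L^L\,(2L/\kappa+1)^L\le\exp(CL\log L),
\]
where we used $K\le CL^2$.

Apply Lemma~\ref{lem:sample} with $B=2K$ and $\eta=1/(2Q^2)$. By a union bound over pairs of weight functions, there is a seed for which $T(\overline W_w)\cap T(\overline W_v)\ne\varnothing$ whenever $\|w-v\|^2<\theta$. Fix this seed and set
\[
\cR(w)=T(\overline W_w)\cup\{\ranking(w)\}.
\]
This operator is $\eps$-compatible and has margin $1$. Its size is at most $6K\log(6Q^2)+1\le CN(L,\theta)L\log L$. By compatibility, \eqref{eq:score} implies \eqref{eq:rank}. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

For a nonnegative function $g$ on $\R^d$, define its overlap at shift $u$ by
\[
\ov(g,u)=\int\min\{g(x),g(x-u)\}\,dx.
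\]
The overlap of a tensor product is at least the product of the overlaps, because $\min\{xy,x'y'\}\ge\min\{x,x'\}\min\{y,y'\}$ for nonnegative numbers. The next estimate, proved in Appendix~\ref{app:overlap}, does not depend on the dimension.

\begin{lemma}\label{lem:overlap}
There is a universal constant $c_0\in(0,1)$ with the following property. Let $1/4\le b\le1$, $0<s\le b$ and $d\ge1$. If $u\in\R^d$ satisfies $\|u\|_\infty\le b-s$ and $\|u\|^2-\|u\|_\infty^2\le24s$, then $\ov(f_{b,s}^{\otimes d},u)\ge c_0s$.
\end{lemma}

We take $C_0=128/c_0$.

\paragraph{Total mass.}
A geometric sum gives $\int\Phi_0\le8/(1-\theta)$. In $\Phi_1^\tau$ there are at most $6s^{-1/2}$ values of $b$ for each $s$, and $\int h_{b,s}\le16$. Hence
\[
\int\Phi_1^\tau\le96L\sum_{s>\tau/6}s^{-3/2}\le CL\tau^{-3/2}.
\]
Also $\int\Phi_2=4\binom L2$. Taking the smallest candidate in \eqref{eq:candidates} gives $K\le CN(L,\theta)$. The bound $K\ge1$ will follow from \eqref{eq:share} with $v=w$.

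\paragraph{Reduction to three estimates.}
Fix $w,v$ such that $u=v-w$ satisfies $\|u\|^2<\theta$. Call $z\in\R^L$ \emph{good} if $\ranking(z)\in F(w)\cap F(v)$. For a nonnegative function $\Psi$, let
\[
I(\Psi)=\int_{\{z\text{ good}\}}\min\{\Psi(z-w),\Psi(z-v)\}\,dz.
\]
Splitting the integral according to $\ranking(z)$ shows that the sum in \eqref{eq:share} is at least $I(\Phi)$. To check that points are good, we use the following fact, for $y\in\{w,v\}$:
\begin{equation}\label{eq:safe}
y_j\ge y_k+1\ \text{ and }\ |z_j-y_j|+|z_k-y_k|<1\quad\Longrightarrow\quad z_j>z_k.
\end{equation}

Let $a_1\ge a_2$ be the two largest of $|u_1|,\dots,|u_L|$, and define
\[
\rho^2=\|u\|^2-a_1^2-a_2^2,\qquad t=(a_1-1)_+,\qquad\sigma=1-t-a_2.
\]
We claim that
\begin{equation}\label{eq:slack}
\rho^2+t^2+(2-\theta)<4\sigma.
\end{equation}
Indeed, $\rho^2+(2-\theta)<2-a_1^2-a_2^2$. If $a_1\le1$, then $t=0$ and the right side is at most $2(1-a_2^2)\le4\sigma$. If $a_1>1$, the right side equals $2\sigma-t^2-(t+\sigma)^2$. In that case the nonnegative left side of \eqref{eq:slack} is less than $2\sigma$, and the claim again follows. In particular, $0\le(2-\theta)/4<\sigma\le1$.

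We prove three estimates:
\begin{enumerate}
\item[(a)] If $\theta<1$, then $I(\Phi_0)\ge c_0$.
\item[(b)] If $\sigma\ge\tau$, then $I(\Phi_1^\tau)\ge c_0$.
\item[(c)] If $\sigma<1/256$, then $I(\Phi_2)\ge c_0/128$.
\end{enumerate}
Since $I$ is monotone, they give $I(\Psi)\ge c_0/128$ for every candidate $\Psi$ in \eqref{eq:candidates}. Thus $I(\Phi)\ge1$, which proves \eqref{eq:share}. For each estimate we keep a single summand.

\paragraph{Proof of (a).}
Here $a_1<1$. Choose the dyadic $s$ with $s\le1-a_1<2s$. Then
\[
(1-\theta)+(\|u\|^2-a_1^2)<1-a_1^2<4s.
\]
So $s^{-1}f_{1,s}^{\otimes L}$ is a summand of $\Phi_0$, and by Lemma~\ref{lem:overlap} its overlap at $u$ is at least $c_0$. This summand vanishes outside $(-1/2,1/2)^L$. By \eqref{eq:safe}, every point contributing to the overlap is good.

\paragraph{Proof of (b).}
Choose $i$ with $|u_i|=a_1$, and choose the dyadic $s$ with $3s\le\sigma<6s$. Then $\tau/6<s\le1/4$. Let $b$ be the largest multiple of $s$ not exceeding $1-t-s$, so that
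\[
s\le1-t-b<2s.
\]
Since $t<\sqrt2-1<1/2$ and $1/2-s$ is a multiple of $s$, we have $b\ge1/2-s\ge1/4$. By \eqref{eq:slack}, $t^2<24s$, and so
\[
0<1-b<\sqrt{24s}+2s\le6\sqrt s.
\]
Thus $(i,s,b)$ indexes a summand of $\Phi_1^\tau$.

For the coordinates other than $i$, we have $a_2=1-t-\sigma<b-s$ and $\rho^2<24s$. By Lemma~\ref{lem:overlap}, these coordinates have overlap at least $c_0s$.

For coordinate $i$, put $r=1-b/2$ and $J=[a_1-r,r]$. The length of $J$ is
\[
2-b-a_1=(1-t-b)+(1-a_1)_+\in[s,8s],
\]
because $(1-a_1)_+\le\sigma<6s$. Every $x\in J$ therefore satisfies $r-8s\le|x|\le r$, so $h_{b,s}(x)=1/s$. The map $x\mapsto a_1-x$ preserves $J$, and $h_{b,s}$ is even, so $h_{b,s}(x-a_1)=1/s$ on $J$ as well. Hence $\ov(h_{b,s},u_i)=\ov(h_{b,s},a_1)\ge1$.

Including its coefficient $1/s$, the summand has overlap at least $c_0$. At any point $x$ where it is positive, $|x_i|\le1-b/2$ and $|x_j|<b/2$ for $j\ne i$. Thus $|x_j|+|x_k|<1$ for all $j\ne k$. By \eqref{eq:safe}, every point contributing to the overlap is good.

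\paragraph{Proof of (c).}
By \eqref{eq:slack}, $\rho<1/8$ and $a_1\le1+t<9/8$. Let $\mu=(w+v)/2$. Let $i,j$ be the coordinates carrying $a_1$ and $a_2$, named so that $\mu_i\ge\mu_j$. Keep the summand of $\Phi_2$ indexed by $\{i,j\}$, and restrict the integral to
\[
z_i\in(\mu_i,\mu_i+1/4),\qquad z_j\in(\mu_j-1/4,\mu_j).
\]
For $y\in\{w,v\}$, both $|z_i-y_i|$ and $|z_j-y_j|$ are less than $a_1/2+1/4<13/16$. The indicator in the summand therefore equals $1$ at both $z-w$ and $z-v$. The other coordinates have overlap at least $c_0/8$, by Lemma~\ref{lem:overlap} with $b=1/4$ and $s=1/8$. (If $L=2$, this factor is $1$.) The restricted integral is thus at least $c_0/128$.

It remains to check that the contributing points are good. They satisfy $|z_k-y_k|<1/8$ for $k\ne i,j$, so \eqref{eq:safe} covers every pair except $\{i,j\}$. For that pair, $z_i>z_j$. This order is allowed in $F(y)$, because
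\[
y_j-y_i\le\mu_j-\mu_i+\frac{a_1+a_2}2\le\frac{\|u\|}{\sqrt2}<1.
\]
This proves (c) and the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

By independence,
\[
\PP\{S(W)\cap S(W')=\varnothing\}=\exp\Big(-\lambda\sum_\pi\min\{W(\pi),W'(\pi)\}\Big)\le e^{-\lambda}.
\]
The size $|S(W)|$ is a sum of independent Bernoulli variables with total mean at most $\lambda B$. Hence $\E e^{|S(W)|}\le e^{(e-1)\lambda B}$, and Markov's inequality gives
\[
\PP\{|S(W)|>3\lambda B\}\le e^{-(4-e)\lambda B}\le e^{-\lambda}.
\]
The same holds for $W'$. Outside these three events, $T(W)$ and $T(W')$ intersect. Their total probability is at most $3e^{-\lambda}=\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Write $f=f_{b,s}=\phi^2/Z$, where $\phi(x)=\min\{1,4(b/2-|x|)_+/s\}$ and $Z=\int\phi^2$. The function $\phi$ equals $1$ on an interval of length $b-s/2\ge1/8$ and vanishes outside an interval of length $b\le1$. So $1/8\le Z\le1$. It follows that $f\le8$ everywhere and that $f\ge1$ on the first interval. For $|y|\le b-s$, this gives
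\begin{equation}\label{eq:flat}
\ov(f,y)\ge b-s/2-|y|\ge(b-|y|)/2.
\end{equation}

Let $A(y)=\int\sqrt{f(x)f(x-y)}\,dx$ be the Hellinger affinity, and note that $A(y)\ge\ov(f,y)$. The function $g=\sqrt f$ is Lipschitz, with $\int(g')^2=8/(sZ)\le64/s$. Therefore
\begin{equation}\label{eq:smooth}
A(y)=1-\frac12\int\big(g(x)-g(x-y)\big)^2dx\ge1-\frac{y^2}2\int(g')^2\ge1-\frac{32y^2}s.
\end{equation}

Relabel so that $|u_1|=\|u\|_\infty$, and hence $\sum_{j\ge2}u_j^2\le24s$. We divide the indices $j\ge2$ into two groups.

If $u_j^2\le s/64$, then \eqref{eq:smooth} and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ give $A(u_j)\ge\exp(-64u_j^2/s)$. The product over these indices is at least $e^{-1536}$.

There are at most $1536$ remaining indices. Each satisfies
\[
b-|u_j|\ge\max\{s,\ 1/4-\sqrt{24s}\}\ge1/1536,
\]
since $s<1/1536$ implies $\sqrt{24s}<1/8$. By \eqref{eq:flat}, each has $A(u_j)\ge1/3072$. Altogether,
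\[
\prod_{j\ge2}A(u_j)\ge c_1:=(3072e)^{-1536}.
\]

For probability densities $p,q$, the Cauchy--Schwarz inequality gives
\[
\Big(\int\sqrt{pq}\Big)^2\le\int\min\{p,q\}\int\max\{p,q\}\le2\int\min\{p,q\}.
\]
Affinity is multiplicative over coordinates, so the coordinates $j\ge2$ together have overlap at least $c_1^2/2$. (If $d=1$, this factor is $1$.) By \eqref{eq:flat}, the first coordinate has overlap at least $s/2$. Multiplying the two bounds proves the lemma with $c_0=c_1^2/4$. \qed

\end{document}
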